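# Posterior Alignment Limits How Stably Beliefs Can Be Read from Task Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on a mixture of latent tasks appear to store their belief about the task as a posterior-weighted average of task vectors. Yan, Yang and Zhong formalized this property and tested it with three tasks. We ask whether the belief can be read back from such an average when the number of tasks $K$ is large. For each of their four settings we determine, up to constants, the smallest Lipschitz constant of a belief decoder, optimized over all bounded task vectors in all dimensions. It is $\sqrt{\log K}$ for biased dice, Markov chains and planted Dyck strings. For linear regression in dimension $D\ge2$ it is $K^{\min\{1/2-1/(2D),\,2/5\}}$. Width $O(\log K)$ attains these rates, and further width does not improve them. The cost comes from posterior alignment itself: a square-root code keeps their other three geometric properties and has a decoder with bounded Lipschitz constant.

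## 1 Introduction

A transformer that learns in context must work out which task produced its prompt. A common account is that it performs Bayesian inference over its training tasks [2] and keeps the result in its residual stream [3, 4]. Yan, Yang and Zhong [1] make this account precise through four properties, P0–P3. The strongest, *posterior alignment* (P3), says that

$$
h_t\approx\mu_t+\sum_{k\le K}\alpha_{t,k}\,\theta_k+\nu_{s_t}.
$$

Here $\alpha_t$ is the posterior over tasks, $\theta_k$ are the task vectors, and $\mu_t,\nu_{s_t}$ depend only on the position and the current token. The formula describes how a belief is written, which raises two questions. *Can the belief be read back stably when there are many tasks? If not, is the obstacle the width of the model or alignment itself?*

**Challenge: averaging brings different beliefs together.** The decoder in [1] uses a dual basis of the task vectors and needs width $d\ge K$. Yet the training pools in that paper exceed a thousand tasks at $d=128$. Width is not the only difficulty. With orthonormal task vectors, two diffuse beliefs with disjoint supports give hidden states only $O(K^{-1/2})$ apart. Correlated task vectors can do better, but they must separate beliefs at every resolution at once.

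**Approach: optimizing over all task vectors.** As in Theorem 2 of [1], we measure a decoder by its Lipschitz constant. We minimize this constant over all task vectors, so our lower bounds hold for every architecture and training procedure. Our findings are as follows.

1. **Alignment has a cost that no width removes.** The Lipschitz constant must grow like $\sqrt{\log K}$ in the three discrete settings and polynomially in regression. The regression exponent saturates at $2/5$ from dimension five on (Sec. 5.1).
2. **Logarithmic width attains the optimum.** Task vectors in $O(\log K)$ dimensions match the lower bounds on contexts of every length (Sec. 5.2).
3. **The cost is specific to P3.** A representation satisfying P0–P2 can be decoded with a bounded Lipschitz constant (Sec. 6).

## 2 Related work

**Task vectors and belief geometry.** Our settings and properties come from [1]. Its packing bound concerns tasks outside the training set and becomes vacuous when the task subspace has large dimension. Our bound concerns beliefs over the training tasks and holds in every dimension. Shai et al. [4] report linearly embedded beliefs that carry information about the whole future. Gibson, Cui and Reddy [5] give evidence that a representational bottleneck limits the number of memorized Markov chains. Sarfati et al. [6] study curved belief manifolds in language models.

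**Superposition.** Garg, Kleinberg and Peng [7] nearly determine the width needed to store sparse features and read them linearly. Pitkow [8] applies compressed sensing to sparse posteriors. The posteriors here can be dense. Our dimension reduction is a standard net argument, close to [9], and square-root embeddings followed by random projection appear in [10]. The new content is the optimal conditioning.

**Mean embeddings.** An aligned state is a distributional population code [11], and the distance between two such states is a maximum mean discrepancy [12]. The closest mathematical work we know is Gerber et al. [13], who compare total variation with energy distances on several classes of distributions. They fix the kernel family, whereas we optimize over all bounded kernels on the posteriors that a model can reach. To our knowledge these optimal rates are new.

Several ingredients are classical. Square-root losses across scales are familiar from embeddings of trees [14]. The exponent $1/2-1/(2D)$ and the averaging over hyperplanes come from halfspace discrepancy [15]. Our upper bound for regression is a margin bound in the sense of [16].

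## 3 Latent-task setup

A task is drawn uniformly from a pool $z_1,\dots,z_K$ and generates a sequence. We use the four settings of [1], with $V\ge2$ and $D\ge2$.

**E1. Biased dice.** Pool members are i.i.d. $\mathrm{Dir}(\mathbf 1_V)$ probability vectors. Tokens are i.i.d. given the task.

**E2. Linear regression.** Pool members are i.i.d. $w_k\sim\mathcal N(0,I_D)$. A demonstration is $(x,y)$, with $x\sim\mathcal N(0,I_D)$ and $y\sim\mathcal N(\langle x,w\rangle,\sigma_0^2)$. A context consists of demonstrations followed by a query input, which is its current token. The experiments of [1] use $D=6$.

**E3. Markov chains.** Pool members are i.i.d. transition matrices with independent $\mathrm{Dir}(\mathbf 1_V)$ rows. The first token is uniform.

**E4. Planted Dyck strings.** The pool is the set of balanced bracket strings of length $2n$, so $2^{n-1}\le K\le4^n$. The brackets are planted in order among background tokens, at Bernoulli positions independent of the task.

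A *context* $s$ is any finite prefix with positive likelihood. Its *belief* $\alpha(s)\in\Delta^{K-1}$ is the posterior over the pool. We write $\mathrm{TV}(\alpha,\alpha')=\frac12\|\alpha-\alpha'\|_1$, and unmarked norms are Euclidean.

**Convention.** Fix a tolerance $\delta\in(0,1/2)$. The theorems hold for all large $K$, with probability at least $0.99$ over the pool. Constants $c,C>0$ depend only on $V,D,\sigma_0,\delta$.

## 4 A mathematical framework for belief readout

A *representation* is any map $h$ from contexts to $\mathbb R^d$. Let $\Theta$ be the matrix with columns $\theta_k$. After the offsets $\mu_t,\nu_{s_t}$ are removed, the properties of [1] say the following:

- **P0:** the state becomes a function of the task and current token as $t\to\infty$.
- **P1:** it converges in mean square to the vector of the true task.
- **P2:** it is a convex combination of task vectors.
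- **P3:** the coefficients of that combination are the belief.

We allow arbitrary deterministic offsets and impose no centering.

**Definition 1.** A representation is *$\varepsilon$-aligned* if there are offsets, and task vectors with $\|\theta_k\|\le1$, such that every context $s$ of length $t$ satisfies
$$\|h(s)-\mu_t-\nu_{s_t}-\Theta\alpha(s)\|\le\varepsilon.$$

Lemma 1 of [1] retrieves a task by mixing an arbitrary task-indexed table with the posterior weights. We ask that this operation be stable.

**Definition 2.** A representation is *$L$-readable* if for every table $f\in[0,1]^K$ there is an $L$-Lipschitz function $g_f:\mathbb R^d\to\mathbb R$ with
$$|g_f(h(s))-\langle f,\alpha(s)\rangle|\le\delta\quad\text{for all contexts }s.$$

**Proposition 1.** *A representation is $L$-readable if and only if, for all contexts $s,s'$,*
$$\mathrm{TV}(\alpha(s),\alpha(s'))\le2\delta+L\|h(s)-h(s')\|.\tag{1}$$

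**Remark 1 (Predicting the future).** If $f_k$ is the probability of a future event under task $k$, then $\langle f,\alpha\rangle$ is its predictive probability. In E1–E3 an infinite continuation identifies the task, so every $0/1$ table arises in this way. Readability thus means that the state stably determines the law of the whole continuation.

**Remark 2 (The baseline $\sqrt K$).** Orthonormal task vectors give $L=\sqrt K/2$. With affine decoders on $h=\Theta\alpha$, no choice of task vectors improves this order. Indeed, each vertex $e_k$ is a limit of beliefs, so $|g_f(\theta_k)-f_k|\le\delta$. For $N=\lfloor K/2\rfloor$, some choice of signs gives $\|\sum_{i\le N}\pm(\theta_{2i}-\theta_{2i-1})\|\le2\sqrt N$. The corresponding $0/1$ table forces $(1-2\delta)N\le2L\sqrt N$.

## 5 Posterior alignment has a sharp readout cost

Define $\Lambda_K$ by the following table.

| Setting | E1, E3, E4 | E2, $D=2$ | E2, $D=3$ | E2, $D=4$ | E2, $D\ge5$ |
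|---|---|---|---|---|---|
| $\Lambda_K$ | $\sqrt{\log K}$ | $K^{1/4}$ | $K^{1/3}$ | $K^{3/8}$ | $K^{2/5}$ |

> **The cost of alignment.** The least $L$ for which an exactly aligned representation is $L$-readable has order $\Lambda_K$.

### 5.1 No width removes the cost

**Theorem 1 (Lower bound).** *In every dimension, an $\varepsilon$-aligned and $L$-readable representation satisfies*
$$\varepsilon\ \ge\ \frac{1-2\delta}{4L}-\frac{C}{\Lambda_K}.$$

Exact alignment therefore forces $L\ge c\Lambda_K$. Conversely, a representation with bounded $L$ must depart from P3 by a constant amount once $K$ is large.

The proof finds two contexts with the same length and current token whose beliefs are far apart, but whose aligned states are within $C/\Lambda_K$. Telling the decoder the position or the token does not help. Under exact alignment, no decoder of any kind tolerates all perturbations of that size.

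In the discrete settings the reason is that $\Theta\alpha_t$ is a bounded martingale. Its squared increments sum to at most one in expectation, while the belief changes substantially about $\log K$ times.

In regression a prompt can confine the belief to a slab of width $\sigma$ in any direction. For any task vectors, some two concentric slabs have states at squared distance at most of order
$$\sigma^{D-1}+\sigma^4+(K\sigma)^{-1}.$$
The three terms reflect the number of directions, the difference in second moments, and the number of tasks in a slab. Optimizing $\sigma$ gives the table.

### 5.2 Logarithmic width attains the optimum

**Theorem 2 (Upper bound).** *There are task vectors in the unit ball of $\mathbb R^d$, with $d\le C\log K$, for which $h(s)=\Theta\alpha(s)$ is $C\Lambda_K$-readable.*

This improves the baseline in both width and conditioning. A Lipschitz budget $L$ supports $\exp(\Theta(L^2))$ dice or chains, but only $\Theta(L^{5/2})$ regression tasks when $D\ge5$.

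Before dimension reduction, our task vectors for E1–E3 have two orthogonal blocks. One records the identity of the task and separates concentrated beliefs. The other records its location in parameter space and separates diffuse beliefs.

## 6 Interpolation without alignment has bounded cost

**Theorem 3 (Square-root code).** *There are task vectors in the unit ball of $\mathbb R^d$, with $d\le C\log K$, and a continuous map $H:\Delta^{K-1}\to\operatorname{conv}\{\theta_k\}$ with $H(e_k)=\theta_k$, such that $h(s)=H(\alpha(s))$ is $C$-readable.*

Here $H(\alpha)$ is a scalar multiple of $\sum_k\sqrt{\alpha_k}\,\theta_k$, with independent Gaussian task vectors. It lies in their convex hull, so P2 holds. The belief converges almost surely to the true vertex, so P1 and P0 hold by bounded convergence. Only P3 is given up.

## 7 Limitations and Future Work

Our rates are asymptotic in $K$ with $V$ and $D$ fixed, and they do not conflict with the three-task experiments of [1]. Readability asks for more than next-token prediction, so training need not produce it. We do not bound the size of a network that computes our representations or decoders.

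Both definitions range over all contexts. In E1 and E3 the confusable pairs occur with constant probability under the training distribution. In E2 they repeat one input and are atypical at fixed noise, although the same proof uses a single demonstration when $\sigma_0=K^{-1/\min(D,5)}$. The rate on typical regression prompts at fixed noise is left open, as is whether trained models move away from P3 as $K$ grows.

---

# Appendix

**Organization of the appendix.** Sec. A reduces the theorems to two estimates. Secs. B, C and D prove these estimates for dice and chains, regression, and Dyck strings. Sec. E contains three technical lemmas.

We use the following published facts.

- **(F1)** [17, Thm. 5.1, with Sauer's lemma] Let $\pi_K$ be the empirical law of $K$ samples from $\pi$. For a class of VC dimension at most $v$, with probability at least $1-1/K$, every set $S$ in the class and every $\eta\in(0,1]$ satisfy
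$$|\pi_K(S)-\pi(S)|\le\eta\,\pi(S)+\frac{C_v\log K}{\eta K}.$$
Semialgebraic families have finite VC dimension [18, Ch. 5].
- **(F2)** [19] If $w$ is a nondegenerate Gaussian vector and $Q\ne0$ has degree at most two, then $\mathbb P\big(|Q(w)|\le\eta\,(\mathbb EQ(w)^2)^{1/2}\big)\le C\sqrt\eta$.
- **(F3)** [20] The zero set of such a $Q$ meets at most $C_DN^{D-1}$ cells of an arrangement of $N\ge1$ hyperplanes in $\mathbb R^D$.
- **(F4)** [21, Lemma 5.5] A log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is at most $1/\varsigma$.
- **(F5)** [22, Thm. II.13] A matrix with $d$ rows and i.i.d. $\mathcal N(0,1/d)$ entries changes all norms on a fixed two-dimensional subspace by factors in $[1/2,3/2]$, with probability at least $1-2e^{-cd}$.

## A Proofs of the Main Results

### A.1 Proof of Proposition 1

If $h$ is $L$-readable, apply Definition 2 to the indicator of $\{k:\alpha_k(s)>\alpha_k(s')\}$ to obtain (1). Conversely, assume (1) and set
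$$g_f(x)=\delta+\inf_{s'}\big\{\langle f,\alpha(s')\rangle+L\|x-h(s')\|\big\}.$$
This function is $L$-Lipschitz. Taking $s'=s$ gives $g_f(h(s))\le\langle f,\alpha(s)\rangle+\delta$. Since $|\langle f,\alpha-\alpha'\rangle|\le\mathrm{TV}(\alpha,\alpha')$, inequality (1) gives $g_f(h(s))\ge\langle f,\alpha(s)\rangle-\delta$. ∎

### A.2 Proofs of Theorems 1 and 2

Secs. B–D prove the next two statements, under the convention of Sec. 3.

**Proposition 2 (Confusable contexts).** *For every $\Theta$ with columns in the unit ball, there are two contexts with the same length and current token whose beliefs satisfy*
$$\mathrm{TV}(\alpha,\alpha')\ge\tfrac12+\delta,\qquad\|\Theta(\alpha-\alpha')\|\le C/\Lambda_K.$$

**Proposition 3 (Separating task vectors).** *In some dimension there is a $\Theta$ with columns in the unit ball such that all beliefs satisfy*
$$\mathrm{TV}(\alpha,\alpha')\le\delta+C\Lambda_K\|\Theta(\alpha-\alpha')\|.$$

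*Proof of Theorem 1.* The offsets cancel for the contexts of Proposition 2. Hence (1) gives $\frac12+\delta\le2\delta+L(2\varepsilon+C/\Lambda_K)$. Rearranging proves the claim. ∎

*Proof of Theorem 2.* Take $\Theta$ from Proposition 3. Its columns span at most $K$ dimensions, so we may place them in $\mathbb R^K$. Take $G$ from Lemma 3 with $F(\alpha)=\Theta\alpha$. The vectors $G\theta_k/2$ lie in the unit ball, and $h=G\Theta\alpha/2$ satisfies
$$\|\Theta(\alpha-\alpha')\|\le4\|h-h'\|+2/K.$$
Since $\Lambda_K/K\to0$, inequality (1) holds with $L=4C\Lambda_K$. ∎

### A.3 Proof of Theorem 3

Take $G$ from Lemma 3 with $F(\alpha)=\sqrt\alpha$, the entrywise square root. Then $\|Ge_k\|\le2$, and $\|G\sqrt\alpha\|\le2$ for every belief. Let $\mathcal P=\operatorname{conv}\{Ge_k\}$ and $r=\frac12\sqrt{\log K/d}\in[c,1]$.

**Step 1: $\mathcal P$ contains the ball of radius $r$ about the origin.** For a fixed unit vector $v$,
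$$\mathbb P\Big(\max_k\langle v,Ge_k\rangle<2r\Big)=\mathbb P\big(\mathcal N(0,1)<\sqrt{\log K}\big)^K\le e^{-K^{1/3}}.$$
The sphere has an $(r/2)$-net of size at most $(1+4/r)^d=K^{O(1)}$. A union bound over the net, together with $\|Ge_k\|\le2$, shows that with probability tending to one the maximum is at least $r$ for every unit $v$.

**Step 2: Rescale into $\mathcal P$.** The gauge $\gamma$ of $\mathcal P$ is continuous and satisfies $\gamma(x)\le\|x\|/r$. Define
$$\rho(\alpha)=\frac1{\max\{1,\gamma(G\sqrt\alpha)\}},\qquad H(\alpha)=\tfrac12\rho(\alpha)\,G\sqrt\alpha,\qquad\theta_k=\tfrac12Ge_k.$$
Then $H$ is continuous, takes values in $\operatorname{conv}\{\theta_k\}$, and sends $e_k$ to $\theta_k$. On beliefs, $\rho\in[r/2,1]$.

**Step 3: Verify (1).** Unit vectors $x,x'$ satisfy $\|\rho x-\rho'x'\|^2=(\rho-\rho')^2+\rho\rho'\|x-x'\|^2$. Cauchy–Schwarz gives $\mathrm{TV}(\alpha,\alpha')\le\|\sqrt\alpha-\sqrt{\alpha'}\|$. By Lemma 3,
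$$\|H(\alpha)-H(\alpha')\|\ge\frac r8\,\mathrm{TV}(\alpha,\alpha')-\frac1{2K}.$$
Thus (1) holds with $L=8/r$ for large $K$. ∎

## B Dice and Markov Chains (E1, E3)

**Notation.** A task is a matrix $P$ in the polytope $\mathcal Z=(\Delta^{V-1})^R$, where $R=1$ for E1 and $R=V$ for E3. This polytope has dimension $m=R(V-1)$, and the pool is sampled from its normalized volume $\pi$.

For real counts $N_{ab}\ge0$, let $\ell(P)\propto\prod P_{ab}^{N_{ab}}$ be normalized to have maximum one, attained at $\hat P$. Put $Z=\int\ell\,d\pi$. The belief is $\alpha_k\propto\ell(z_k)$, which we view as a measure on $\mathcal Z$. Its continuous counterpart is $d\Pi=\ell\,d\pi/Z$.

Under $\Pi$ the rows are independent Dirichlet vectors. The stick-breaking coordinates $P_{ab}/\sum_{b'\ge b}P_{ab'}$, for $b<V$, therefore have independent Beta laws with parameters at least one. Call these coordinates $u_1,\dots,u_m$, with $u_1=P_{11}$. They determine $P$. Each has density at most $V$ under $\pi$, and hence at most $V/Z$ under $\Pi$.

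Let $\mathcal H$ consist of the sets $\{\sum\lambda_{ab}\log P_{ab}>\lambda_0\}$ and the sets $\{u_i\in I\}$ for intervals $I$. Given $\eta$, Lemma 1 provides a constant $A$ and divides contexts into two kinds:

- A *dense* context has $KZ\ge A\log K$. It satisfies $|\alpha(E)-\Pi(E)|\le\eta$ for all $E\in\mathcal H$.
- Every other context is *sparse*: $\alpha$ gives mass at least $1-2\eta$ to a set of at most $C\log K$ tasks.

### B.1 Proof of Proposition 2

Choose $\eta\le1/(22V)$ with $1-4\eta\ge\frac12+\delta$.

**Step 1: Short contexts are dense.** For a context of length $t$, every point $(t\hat P+P)/(t+1)$ with $P\in\mathcal Z$ has $\ell\ge(t/(t+1))^t\ge1/e$. Thus $Z\ge e^{-1}(t+1)^{-m}$, and all contexts of length at most $K^{1/(2m)}$ are dense.

**Step 2: Most contexts are regular.** Choose $p_0\in(0,1/V]$ so that a task drawn from $\pi$ has an entry below $p_0$ with probability at most $\eta/2$. With probability tending to one, at most an $\eta$ fraction of the pool has such an entry. Fix a pool with this property for which Lemma 1 holds.

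Put $a=N_{11}$ and $b=\sum_{j>1}N_{1j}$. Call a context of length $t$ *regular* if $a,b\ge p_0^2t/4$. Under a task with entries at least $p_0$, each of the $\lfloor t/2\rfloor$ disjoint consecutive token pairs equals $(1,1)$ with conditional probability at least $p_0^2$, and likewise for $(1,2)$. By binomial domination, a training context of length $t\ge t_0$ is regular with probability at least $1-2\eta$, for a constant $t_0$.

Under $\Pi$ we have $u_1\sim\mathrm{Beta}(a+1,b+V-1)$. On regular contexts its standard deviation lies in $[c_1t^{-1/2},C_1t^{-1/2}]$, for constants $c_1,C_1$.

**Step 3: Find a small martingale increment.** Fix an integer $B\ge2$ with $6C_1/(c_1\sqrt{\eta B})\le\eta$. Under the training distribution, $X_t=\Theta\alpha(s_{\le t})$ is a martingale in the unit ball. Its increments are orthogonal, so their expected squared norms sum to at most one. There are at least $c\log K$ times $t_0B^j\le K^{1/(2m)}$. Some two consecutive ones, $t$ and $T=Bt$, therefore satisfy $\mathbb E\|X_T-X_t\|^2\le C/\log K$.

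Draw a prefix of length $t$ and two conditionally independent extensions $s,s'$ of length $T$. Then
$$\mathbb E\|\Theta(\alpha(s)-\alpha(s'))\|^2\le2C/\log K.$$
By Markov's inequality, the squared norm is at most $2C/(\eta\log K)$ except with probability $\eta$.

**Step 4: The two beliefs are far apart.** Let $I(s)$ be the interval of radius $r=C_1/\sqrt{\eta T}$ about the mean of $u_1$ under $\Pi(s)$. If $s$ is regular, Chebyshev's inequality and density give $\alpha(s)\{u_1\in I(s)\}\ge1-2\eta$. If both extensions are regular and their intervals are disjoint, then $\mathrm{TV}\ge1-4\eta$.

Let $I^*$ be concentric with $I(s')$ and have radius $3r$. If $s$ is regular and the intervals meet, then $\alpha(s)\{u_1\in I^*\}\ge1/2$. On a regular prefix, the martingale property, density and (F4) give
$$\mathbb E\big[\alpha(s)\{u_1\in I^*\}\,\big|\,s_{\le t},s'\big]=\alpha(s_{\le t})\{u_1\in I^*\}\le\eta+\frac{6r\sqrt t}{c_1}\le2\eta.$$
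So the probability that all three contexts are regular and the intervals meet is at most $4\eta$.

The failure probabilities sum to at most $\eta+6\eta+4\eta\le1/(2V)$. The last tokens of $s,s'$ are conditionally i.i.d., so they agree with probability at least $1/V$. The pair thus has all the required properties with probability at least $1/(2V)$. ∎

### B.2 Proof of Proposition 3

Let $J=\lceil2\log_2K\rceil$. With $I$ ranging over the dyadic subintervals of $[0,1)$ of lengths $2^{-1},\dots,2^{-J}$, define the unit vectors
$$\theta_k=\frac{e_k}{\sqrt2}\ \oplus\ \frac1{\sqrt{2mJ}}\big(\mathbf 1\{u_i(z_k)\in I\}\big)_{i\le m,\ I}.$$
Let $c_0$ be the constant of Lemma 2 for $\tau=\delta/(2m)$, and take $\eta=\min\{\delta,c_0\}/4$. Write $\xi=\alpha-\alpha'$. We may assume $\mathrm{TV}(\alpha,\alpha')>\delta$.

Suppose first that one context is sparse, say the one with belief $\alpha$. Splitting the sum at its set of $C\log K$ tasks gives
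$$\mathrm{TV}(\alpha,\alpha')=\sum_k(\xi_k)_+\le2\eta+\sqrt{C\log K}\,\|\xi\|.$$
Since $\|\xi\|\le\sqrt2\|\Theta\xi\|$, the claim follows.

Suppose now that both contexts are dense. The total variation is attained on a set $\{\ell/\ell'>\text{const}\}\in\mathcal H$, so $\mathrm{TV}(\Pi,\Pi')\ge\delta-2\eta\ge\delta/2$. Both are product laws in the coordinates $u_i$. Hence some $u_i$ has marginals at distance at least $\delta/(2m)$, and these have densities at most $VK$.

Lemma 2 gives a dyadic interval $I$, of length at least $c_0/(VK)\ge2^{-J}$, on which the marginals differ by at least $c_0$. The beliefs differ on $\{u_i\in I\}$ by at least $c_0-2\eta\ge c_0/2$. That single coordinate gives $\|\Theta\xi\|\ge c_0/(2\sqrt{2mJ})$. Since $\mathrm{TV}\le1$, the claim follows. ∎

## C Linear Regression (E2)

Put $q=\min\{D,5\}$, so that $\Lambda_K^2=K^{(q-1)/q}$. Here $\pi=\mathcal N(0,I_D)$.

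### C.1 Proof of Proposition 2

Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2)$, and let $Y$ be standard normal. Fix $B>1$ with
$$\mathbb P(|Y|\le\sqrt B)-\mathbb P(|Y|\le1/\sqrt B)>\tfrac12+\delta.\tag{2}$$
Set $t=\lceil\sigma_0^2K^{2/q}\rceil$ and $\sigma=\sigma_0/\sqrt t\asymp K^{-1/q}$.

Draw $u$ uniformly from the unit sphere and $y$ uniformly from $[0,1]$. The first context has $t$ copies of $(u,y)$, and the second has $t$ copies of $(Bu,By)$. Both end with the same query. For $\tau=\sigma$ and $\tau=\sigma/B$ respectively, their beliefs are
$$\alpha^\tau_k=\frac{\varphi_\tau(\langle u,w_k\rangle-y)}{KZ_\tau},\qquad Z_\tau=\frac1K\sum_k\varphi_\tau(\langle u,w_k\rangle-y).$$

**Step 1: Normalizers and total variation.** For fixed $(u,y)$, the variable $Z_\tau$ has mean $\varphi_{\sqrt{1+\tau^2}}(y)=\varphi_1(y)+O(\sigma^2)$ and variance at most $C/(K\sigma)$. Therefore
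$$\mathbb E(Z_\tau-\varphi_1(y))^2\le C\big(\sigma^4+(K\sigma)^{-1}\big)\le C\Lambda_K^{-2}.\tag{3}$$

Restrict the sum defining $Z_\tau$ to $E=\{k:|\langle u,w_k\rangle-y|\le\sigma/\sqrt B\}$. The restricted sum obeys the same variance bound. Its mean is $\varphi_1(y)\,\mathbb P(|Y|\le\sigma/(\tau\sqrt B))+O(\sigma)$, uniformly in $(u,y)$. So $\alpha^{\sigma/B}(E)-\alpha^\sigma(E)$ converges in probability to the left side of (2). With probability tending to one over the pool, at least three quarters of the pairs $(u,y)$ give $\mathrm{TV}\ge\frac12+\delta$.

**Step 2: A bound free of $\Theta$.** Put $\psi=\varphi_\sigma-\varphi_{\sigma/B}$, and define
$$X(u,y)=\frac1K\sum_k\psi(\langle u,w_k\rangle-y)\,\theta_k,\qquad M(r)=\mathbb E_u(\psi*\psi)(ru_1).$$
Extend the integral over $y$ to $\mathbb R$ and expand the square. This gives
$$\mathbb E_{u,y}\|X\|^2\le\frac1{K^2}\sum_{k,l}M(\|w_k-w_l\|)\langle\theta_k,\theta_l\rangle\le W:=\frac1{K^2}\sum_{k,l}\big|M(\|w_k-w_l\|)\big|.$$

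**Step 3: Decay of $M$.** Let $b=6$ if $D=5$, and $b=5$ otherwise. We claim that
$$|M(r)|\le C\sigma^{-1}(1+r/\sigma)^{-b}.\tag{4}$$
Write $\psi*\psi=\sigma^{-1}\Psi(\cdot/\sigma)$. The function $\Psi$ is a fixed linear combination of Gaussian densities, which proves (4) for $r\le\sigma$. Its Fourier transform is $(e^{-\omega^2/2}-e^{-\omega^2/(2B^2)})^2=O(\omega^4)$ near zero. Hence $\Psi$ integrates every cubic polynomial to zero.

The density of $u_1$ is $p(x)=c_D(1-x^2)^{(D-3)/2}\mathbf 1\{|x|<1\}$. Let $T$ be its cubic Taylor polynomial at zero. For $\lambda=r/\sigma\ge1$,
$$\sigma M(r)=\int_{\mathbb R}\Psi(\lambda x)\big(p(x)-T(x)\big)\,dx.$$
The region $|x|>1/2$ contributes $O(\lambda^{-6})$, because $\Psi$ has Gaussian tails and $p$ is integrable. On $|x|\le1/2$ we have $|p-T|\le Cx^4$, which contributes $O(\lambda^{-5})$. If $D=5$, then $p=T$ on that region and the contribution vanishes. This proves (4).

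For $D\le5$ we have $b>D$, so the bounded density of $w_1-w_2$ gives $\mathbb E(1+\|w_1-w_2\|/\sigma)^{-b}\le C\sigma^D$. For $D\ge6$ this expectation is at most $\sigma^5\,\mathbb E\|w_1-w_2\|^{-5}\le C\sigma^5$. Including the diagonal terms,
$$\mathbb EW\le C\big((K\sigma)^{-1}+\sigma^{q-1}\big)\le C\Lambda_K^{-2}.\tag{5}$$

**Step 4: Conclusion.** We have the identity
$$\varphi_1(y)\,\Theta(\alpha^\sigma-\alpha^{\sigma/B})=X+(\varphi_1(y)-Z_\sigma)\Theta\alpha^\sigma-(\varphi_1(y)-Z_{\sigma/B})\Theta\alpha^{\sigma/B}.$$
Since $\varphi_1(y)\ge\varphi_1(1)$ and $\|\Theta\alpha^\tau\|\le1$,
$$\mathbb E_{u,y}\|\Theta(\alpha^\sigma-\alpha^{\sigma/B})\|^2\le C\Big(W+\sum_\tau\mathbb E_{u,y}(Z_\tau-\varphi_1(y))^2\Big).$$
The right side does not involve $\Theta$. By (3), (5) and Markov's inequality, it is at most $C\Lambda_K^{-2}$ with probability $0.995$ over the pool. On that event, for every $\Theta$, at least half of the pairs $(u,y)$ give distance at most $C/\Lambda_K$. One of them also satisfies the conclusion of Step 1. ∎

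### C.2 Proof of Proposition 3

Let $\xi=\alpha-\alpha'\ne0$. Then $\log(\alpha_k/\alpha'_k)=Q(w_k)$ for a nonzero polynomial $Q$ of degree at most two. We use only the consequence
$$\xi_k\,Q(w_k)\ge0\quad\text{for all }k.\tag{6}$$

**Case $D\ge5$.** Write $\bar w=(1,w)$ and $\Phi(w)=\bar w\bar w^\top/\|\bar w\|^2$, a matrix of unit Frobenius norm. Set
$$\theta_k=\big(e_k\oplus\Phi(w_k)\big)/\sqrt2.$$
Rescale $Q$ so that $Q(w)=\bar w^\top A\bar w$, with $A$ symmetric and $\|A\|_F=1$. Let $S=\{w:|\langle A,\Phi(w)\rangle|\le\eta\}$.

Let $\pi'=\mathcal N(0,2I_D)$. Then $d\pi/d\pi'=2^{D/2}e^{-\|w\|^2/4}$, and $\mathbb E_{\pi'}Q^2\ge c$ by equivalence of norms. Splitting into the shells $j\le\|w\|^2<j+1$ and using (F2),
$$\pi(S)\le\sum_{j\ge0}2^{D/2}e^{-j/4}\,\pi'\{|Q|\le(j+2)\eta\}\le C\sqrt\eta.$$
Take $\eta=K^{-2/5}$. The sets $S$ form a semialgebraic family, so by (F1) each contains at most $CK^{4/5}$ tasks. Use Cauchy–Schwarz inside $S$ and (6) outside it:
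$$\|\xi\|_1\le CK^{2/5}\|\xi\|+\eta^{-1}\Big\langle A,\sum_k\xi_k\Phi(w_k)\Big\rangle\le CK^{2/5}\|\Theta\xi\|.$$

**Case $2\le D\le4$.** Let $J=\lfloor D^{-1}\log_2K\rfloor$. At level $j\in\{0,\dots,J\}$, cut each axis at the Gaussian quantiles of order $i2^{-j}$. This gives nested families of open boxes of mass $2^{-jD}$. Almost surely each $w_k$ lies in one box $U_j(k)$ at each level. With one coordinate per box, define
$$\theta_k=\frac{e_k}{\sqrt2}\ \oplus\ \bigoplus_{j=0}^J\sqrt{\lambda_j}\,e_{U_j(k)},\qquad\lambda_j=\tfrac18\,2^{-(J-j)/2}.$$
Since $\sum_j\lambda_j\le1/2$, these vectors lie in the unit ball.

Call a box *crossed* if it meets $\{Q=0\}$. By (F3), at most $C2^{j(D-1)}$ boxes of level $j$ are crossed. The union $S$ of the crossed boxes of level $J$ therefore has $\pi(S)\le CK^{-1/D}$. Being crossed is a semialgebraic relation between the endpoints of a box and the coefficients of $Q$, so the VC dimension of the sets $S$ is bounded independently of $J$. By (F1), each $S$ contains at most $CK^{1-1/D}$ tasks.

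Every other task lies in a unique maximal uncrossed box $U$. By (6), $\xi$ has one sign on the tasks in $U$. There are at most $C2^{j(D-1)}$ such boxes at level $j$, since each is the root or has a crossed parent. By Cauchy–Schwarz,
$$\|\xi\|_1=\sum_{w_k\in S}|\xi_k|+\sum_U\Big|\sum_{w_k\in U}\xi_k\Big|\le C\Big(K^{1-1/D}+\sum_{j\le J}\frac{2^{j(D-1)}}{\lambda_j}\Big)^{1/2}\|\Theta\xi\|.$$
Because $D-1>1/2$, the last sum is geometric and is at most $C2^{J(D-1)}\le CK^{1-1/D}=C\Lambda_K^2$. ∎

## D Planted Dyck Strings (E4)

If the brackets seen so far spell the prefix $x$, the belief $\alpha_x$ is uniform on the strings that extend $x$.

### D.1 Proof of Proposition 2

Reveal a uniform string one bracket at a time. Let $p_j$ be the conditional probability that bracket $j$ is an opening bracket. When $0<p_j<1$, let $\Delta_j$ be the distance between the two possible next values of $\Theta\alpha$, and otherwise set $\Delta_j=0$. Orthogonality of martingale increments gives
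$$\sum_{j\le2n}\mathbb E\big[p_j(1-p_j)\Delta_j^2\big]\le1.$$
The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$ bits. The chain rule and Cauchy–Schwarz then give
$$\log_2K\le2\Big(2n\sum_j\mathbb E[p_j(1-p_j)]\Big)^{1/2}.$$
Some prefix with two possible extensions thus has $\Delta_j^2\le8n/(\log_2K)^2\le C/\log K$. Follow each extension by the same background token. The two resulting beliefs have disjoint supports, so $\mathrm{TV}=1$. ∎

### D.2 Proof of Proposition 3

Use one coordinate per nonempty prefix. Let $\theta_k$ be $(2n)^{-1/2}$ times the indicator of the prefixes of $z_k$. Take $x\ne x'$ with $|x|\ge|x'|$. The support of $\alpha_x$ is either contained in or disjoint from that of $\alpha_{x'}$. In both cases,
$$\mathrm{TV}(\alpha_x,\alpha_{x'})=1-\alpha_{x'}(\operatorname{supp}\alpha_x)=\sqrt{2n}\,\big[\Theta(\alpha_x-\alpha_{x'})\big]_x.$$
Since $n\le1+\log_2K$, the claim follows. ∎

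## E Technical Lemmas and Proofs

**Lemma 1 (Dense or sparse).** *Use the notation of Sec. B and fix $\eta\in(0,1)$. There are constants $A,C$, depending on $\eta$ and $V$, such that for large $K$, with probability at least $1-1/K$, the following hold for all counts.*

*(a) If $KZ\ge A\log K$, then $|\alpha(E)-\Pi(E)|\le\eta$ for all $E\in\mathcal H$.*

*(b) Otherwise, $\alpha$ gives mass at least $1-2\eta$ to a set of at most $C\log K$ tasks.*

*Proof.* Intersections of two sets from $\mathcal H$ form a VC class, to which we apply (F1). Note that $\{\ell>x\}\in\mathcal H$ for $x>0$.

(a) Take $A=16C_v/\eta^2$. Integrating (F1) over the sets $E\cap\{\ell>x\}$, for $0<x<1$, gives
$$\Big|\int_E\ell\,d\pi_K-\int_E\ell\,d\pi\Big|\le\frac{\eta Z}4+\frac{4C_v\log K}{\eta K}\le\frac{\eta Z}2.$$
The same bound holds for the whole space. Taking the ratio proves (a).

(b) The function $\lambda\mapsto\int\ell^\lambda d\pi$ is continuous and equals one at zero. So some $\lambda\in(0,1)$ gives $\tilde\ell=\ell^\lambda$ with $K\tilde Z=A\log K$. Part (a) applies to the corresponding $\tilde\alpha$ and $\tilde\Pi$.

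By log-concavity, $\tilde\ell(P)^{1/2}\le\tilde\ell((P+\hat P)/2)$. A change of variables gives $\int\tilde\ell^{1/2}d\pi\le2^m\tilde Z$. Let $\kappa=(\eta/2^m)^2$ and $S=\{\tilde\ell>\kappa\}$. Then $\tilde\Pi(S^c)\le2^m\sqrt\kappa=\eta$, so $\tilde\alpha(S)\ge1-2\eta$.

The ratio $\alpha_k/\tilde\alpha_k\propto\ell(z_k)^{1-\lambda}$ is larger on $S$ than off it. Hence $\alpha(S)\ge\tilde\alpha(S)$. Finally $\pi(S)\le\tilde Z/\kappa$, so by (F1) the set $S$ contains at most $C\log K$ tasks. ∎

**Lemma 2 (One dyadic interval separates Beta laws).** *For $\tau\in(0,1)$ there is $c_\tau>0$ with the following property. Let $\beta,\beta'$ be Beta laws with parameters at least one and $\mathrm{TV}(\beta,\beta')\ge\tau$. If $\beta$ has density at most $M$, then some dyadic interval $I$ of length at least $c_\tau/M$ has $\beta(I)-\beta'(I)\ge c_\tau$.*

*Proof.* The log ratio of the densities has the form $a\log u+b\log(1-u)+\text{const}$. It is monotone, convex or concave, so it is positive on a union of at most two intervals. One of these has excess $\beta-\beta'$ at least $\tau/2$.

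Let $\varsigma$ be the standard deviation of $\beta$, and let $R=\sqrt{8/\tau}$. Remove from this interval all points farther than $R\varsigma$ from the mean of $\beta$. By Chebyshev's inequality, the excess falls by at most $\tau/8$.

Choose a dyadic length $l\in(\tau\varsigma/32,\tau\varsigma/16]$, and remove the incomplete dyadic pieces at both ends. By (F4), the excess falls by at most $2l/\varsigma\le\tau/8$.

What remains is a union of at most $64R/\tau$ dyadic intervals with total excess at least $\tau/4$. One of them has excess at least $\tau^2/(256R)$. Chebyshev's inequality also gives $3/4\le4\varsigma M$, so $l\ge3\tau/(512M)$. ∎

**Lemma 3 (Random projection).** *In any of E1–E4, let $\mathcal A$ consist of all beliefs and all vertices $e_k$. Let $F:\Delta^{K-1}\to\mathbb R^K$ satisfy $\|F(\alpha)-F(\alpha')\|^2\le2\|\alpha-\alpha'\|_1$. Let $G\in\mathbb R^{d\times K}$ have i.i.d. $\mathcal N(0,1/d)$ entries, where $d=\lceil C_0\log K\rceil$ and $C_0$ is a large constant. With probability tending to one,*
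$$\tfrac12\|x\|-K^{-1}\le\|Gx\|\le\tfrac32\|x\|+K^{-1}$$
*for all $x=\rho F(\alpha)-\rho'F(\alpha')$ with $\alpha,\alpha'\in\mathcal A$ and $\rho,\rho'\in[0,1]$.*

*Proof.* Put $\eta=K^{-4}$. We first show that $\mathcal A$ has a $6\eta$-net in $\ell_1$ of size $K^{O(1)}$. In E4 there are at most $(2n+1)K$ beliefs, so this is immediate.

In E1–E3 every belief is $\operatorname{softmax}(v)$, with $v$ in a fixed subspace of dimension $r\le\max\{V^2,(D+1)^2\}$. Consider the affine functions $v_k-v_l+i\eta$, for all $k,l$ and $0\le i\le\lceil\eta^{-1}\log(K/\eta)\rceil$. Their number $N$ is polynomial in $K$, and they realize at most $(2N+1)^r$ sign patterns.

Two vectors $v,v'$ with the same pattern share a maximizing coordinate $l$. For each $k$, the weights $a_k=e^{v_k-v_l}$ and $a'_k=e^{v'_k-v'_l}$ are either both at most $\eta/K$ or within a factor $e^\eta$. Since $\|a\|_1\ge1$, we get $\|a-a'\|_1\le3\eta\|a\|_1$. The normalized vectors are thus within $6\eta$. One belief per pattern, together with the vertices, gives the net.

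Apply (F5) to $\operatorname{span}\{F(\alpha),F(\alpha')\}$ for each pair of net points. For large $C_0$, a union bound covers all pairs. Also $\|G\|_{\mathrm{op}}\le\|G\|_F\le2\sqrt K$ with probability tending to one. Replacing $\alpha,\alpha'$ by net points changes $x$ by $O(K^{-2})$ and $Gx$ by $O(K^{-3/2})$. This proves the claim for large $K$. ∎
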